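# Cardinal Width under Feature Learning: $O(n/d)$ Neurons Suffice for Regularized Two-Layer Networks on Noisy Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Sunada, Yamasaki and Maki propose to locate the *cardinal width*, beyond which widening a network no longer changes its test loss, from the smallest eigenvalue of the Neural Tangent Kernel (NTK) at initialization. Their rule ignores the labels, yet appears to work when features are learned. We prove that a label-free saturation width exists for two-layer ReLU networks with both layers globally optimized. We assume standard Gaussian inputs in dimension $d$, sample size $d\ll n\le\mathrm{poly}(d)$, Gaussian label noise of fixed positive variance, the summed Huber loss, and weight decay at least an arbitrarily small constant times $\sqrt{nd}$. For every target with bounded fourth moment, $O(n/d)$ neurons reproduce the infinite-width predictions to any fixed accuracy, on all but any fixed fraction of test inputs. If the weight decay is a sufficiently small multiple of $\sqrt{nd}$, this order is also necessary, again for every target. The NTK eigenvalue identifies it up to one logarithmic factor. The main step shows that all near-minimizers of the training objective agree on unseen inputs, even when they memorize noise.

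## 1 Introduction

A width can be chosen before training only if the point of saturation is insensitive to what the network will learn. Sunada et al. estimate this point by following the smallest NTK eigenvalue $\mu_{\min}$ across widths. Their justification assumes lazy training. Their experiments suggest that the estimate survives feature learning, and they leave the corresponding theory open.

It is not evident that any label-free estimate should work there. Once hidden weights are trained, the labels decide which neurons the network uses, and so they might also decide how many it needs. The classical guarantee that holds for all labels is that about $n$ neurons attain the infinite-width optimum. The NTK eigenvalue saturates much earlier, near $n/d$ neurons.

Sampling neurons shows that $O(n/d)$ of them nearly attain the optimal *training* objective. The difficulty is to say anything about *test* inputs. With weak regularization the network memorizes noise, and the Rademacher complexity of the relevant norm ball is of order one. Standard uniform convergence then permits two networks to agree on the training set and disagree elsewhere.

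We rule this out for near-minimizers. All results concern two-layer ReLU networks under the assumptions in the abstract, which are stated precisely in Section 3.2.

1. **Agreement of near-minimizers:** Any two networks with nearly optimal training objective make nearly the same test predictions, whatever their widths. The target need not be smooth, low-dimensional or learnable.

2. **Sufficient width:** Beyond $Cn/d$ neurons, the test predictions and clipped test error of global minimizers stop changing, up to a prescribed tolerance. The constant is independent of the target.

3. **Necessary width:** When the weight decay is a small multiple of $\sqrt{nd}$, predictions have not yet saturated at $cn/d$ neurons, for any target.

4. **Training-free selection:** A constant multiple of the width at which $\mu_{\min}$ reaches half of its limit is sufficient. In the regime of item 3, it is too large by at most a factor $O(\log n)$.

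## 2 Relation to Prior Works

**Width with fixed features.** Montanari & Zhong (2022) prove that neural tangent regression on spherical data has its infinite-width risk once $md\ge n\,\mathrm{polylog}(n)$, in a broad range of polynomial scalings. This is the closest counterpart of our result, but it concerns the linearized network. Such models cannot learn even one ReLU neuron from polynomially many samples (Ghorbani et al., 2021). Celentano et al. (2021) compare finite and infinite random feature interpolators under $\ell_q$ penalties with $q>1$. Their bounds require more than $n^2$ features and break down at $q=1$, the penalty induced by weight decay.

**Width with learned features.** Weight decay makes the infinite-width problem convex, and some minimizer has at most $n+1$ neurons (Bengio et al., 2006; Bach, 2017). Maurey's sampling argument gives narrower approximations (Pisier, 1981; Barron, 1993), but does not show that the best narrow network is one of them. Bubeck et al. (2020) approximately memorize bounded labels with $\tilde O(n/d)$ neurons and nearly optimal worst-case weights. They do not study test predictions. Our use of high-degree Hermite components has a precedent in their construction.

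**Near-minimizers.** For Gaussian *features*, comparison inequalities control near-minimizers of the Lasso (Miolane & Montanari, 2021) and low-norm interpolators (Koehler et al., 2021). They do not apply to ReLU features of Gaussian *inputs*. We borrow two other ideas. One is leave-one-out analysis, as in El Karoui et al. (2013). The other is to constrain the near-maximizers of a random field by slightly resampling the field (Chatterjee, 2014; Ding et al., 2015).

**Summary of differences from related works**

- Both layers are optimized, with no linearization or Gaussian equivalence assumption.
- We compare the predictions of actual finite-width minimizers with those at infinite width.
- For approximate saturation, the sufficient width falls from $n+1$ to $O(n/d)$, with no logarithmic factor.

## 3 Theoretical Analysis

### 3.1 Problem Setup

**Finite-width network.** Given samples $(x_i,y_i)_{i\le n}$, we train

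$$f(x)=\sum_{j=1}^m a_j(w_j\cdot x+b_j)_+$$

by minimizing

$$\mathcal L=\sum_{i=1}^n\ell\big(y_i-f(x_i)\big)+\frac\alpha2\sum_{j=1}^m\big(a_j^2+\|w_j\|^2+b_j^2\big).\tag{1}$$

Here $\ell$ is the Huber loss with any fixed threshold $\tau>0$. It equals $e^2/2$ for $|e|\le\tau$ and $\tau|e|-\tau^2/2$ otherwise. We write $\hat f_m$ for any global minimizer at width $m$.

**Infinite-width network.** Let $\Phi$ be the minimum of (1) over all widths, and let $\hat f_\infty$ be any network attaining it.

**Test error and cardinal width.** We compare predictions on a fresh input through

$$\operatorname{dist}(f,g)=\mathbb E_x\min\{|f(x)-g(x)|,1\}.$$

Fix $T\ge1$ and let $[\cdot]_T$ denote clipping to $[-T,T]$. The test error is $E_g(f)=\mathbb E([f(x)]_T-y)^2$.

We define $m_{\rm card}(\delta)$ as the least $m_0$ such that $\operatorname{dist}(\hat f_m,\hat f_\infty)\le\delta$ for every $m\ge m_0$ and every choice of minimizers.

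### 3.2 Main Results

**Assumption 3.1** (Data). The samples are i.i.d., with $x\sim N(0,I_d)$ and $y=y^*+\sigma\xi$. The noise level $\sigma>0$ is fixed, and $\xi\sim N(0,1)$ is independent of $(x,y^*)$. The conditional law of $y^*$ given $x$ is arbitrary and may depend on $d$, subject to $\mathbb E(y^*)^4\le1$.

**Assumption 3.2** (Scaling). We have $d\to\infty$, $n/d\to\infty$ and $n\le d^p$ for a fixed integer $p$. Moreover, $\alpha\ge\alpha_0\sqrt{nd}$ for a fixed $\alpha_0>0$.

"With high probability" (w.h.p.) means with probability tending to one. Constants may depend on $p,\sigma,\tau,\alpha_0,T$, but never on the law of $y^*$. The three theorems below use both assumptions.

**Theorem 3.3** (Near-minimizers agree on test inputs). *For every $\delta>0$ there is $\varepsilon>0$ such that, w.h.p., any two networks $f,g$ of any widths with objective at most $\Phi+\varepsilon n$ satisfy $\operatorname{dist}(f,g)\le\delta$.*

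The optimum $\Phi$ has order $n$, so a small constant relative optimization error is allowed.

**Theorem 3.4** (Sufficient width). *For every $\delta>0$ there is $C_\delta$ such that, w.h.p., for all $m\ge C_\delta n/d$ and all choices of minimizers,*

$$\operatorname{dist}(\hat f_m,\hat f_\infty)\le\delta,\qquad |E_g(\hat f_m)-E_g(\hat f_\infty)|\le\delta .$$

**Theorem 3.5** (Necessary width). *There is $\alpha_1=\alpha_1(p,\sigma,\tau)>0$ with the following property. If also $\alpha\le\alpha_1\sqrt{nd}$, then there are $c,\delta_0>0$ such that, w.h.p.,*

$$m_{\rm card}(\delta_0)\ge cn/d .$$

*If moreover $y^*=0$, then w.h.p. there are two widths of at least $cn/d$ whose minimizers differ in test error by at least $\delta_0$.*

Thus $m_{\rm card}(\delta)=\Theta(n/d)$ for every target, whenever $\delta\le\delta_0$ is fixed and $\alpha_0\le\alpha/\sqrt{nd}\le\alpha_1$. Some upper bound on $\alpha$ is needed, since very strong weight decay returns the zero network at every width.

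**Note on theoretical novelty.** The theorems do not assert that $\hat f_\infty$ is accurate. They show that narrow optimal networks reproduce it, including its errors. To our knowledge, this was not previously known at width $O(n/d)$ for trained features in a regime that memorizes noise.

### 3.3 Sketch of Proof

Let $\lambda_i=\ell'(y_i-\hat f_\infty(x_i))$ be the clipped residuals.

**Tool 1: Small drift.** Resampling a fraction $\eta$ of the data can move $\lambda$ by order $\sqrt{\eta n}$. For a suitable $\eta$, the conditional mean of this movement is much smaller.

**Tool 2: Reweighting.** Every exponentially large separated set of neurons contains a nearly isotropic cluster. Reweighting this cluster fits fresh noise, while leaving its total weight and the old training predictions essentially unchanged.

**Theorem 3.3.** Suppose that the networks nearly compatible with $\lambda$ used exponentially many separated neurons. By Tool 2, resampling would force $\lambda$ to move in a predictable direction, contradicting Tool 1. These networks therefore form a thin set. A volume argument then shows that few residuals are close to zero.

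Now add one sample $(x,t)$ and regard the increase in the optimal objective as a function of $t$. It vanishes at the old prediction for $x$, and its derivative is the new sample's clipped residual. Near-minimizers have similar residuals, so they produce similar functions of $t$. Since residuals are rarely near zero, these functions are minimized at nearby points.

**Theorems 3.4 and 3.5.** Sampling neurons reduces the first to Theorem 3.3. For the second, width $Cn/d$ memorizes noise and width $cn/d$ cannot. A covering argument transfers this difference to test inputs.

## 4 Method for the Cardinal Width

### 4.1 Algorithm

Initialize $m^{-1/2}\sum_ja_j(w_j\cdot x+b_j)_+$ with independent uniform signs $a_j$, uniform unit vectors $w_j$, and $b_j=0$. Let $K_m$ be its empirical NTK on the training inputs, and $K_\infty$ the expectation over initialization. We use a threshold version of the rule of Sunada et al.:

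1. Find $m_{\rm NTK}=\min\{m:\mu_{\min}(K_m)\ge\frac12\mu_{\min}(K_\infty)\}$.
2. Return the width $\lceil2C_\delta m_{\rm NTK}\rceil$.

### 4.2 Guarantee

**Corollary 4.1.** *Under Assumptions 3.1 and 3.2, w.h.p.,*

$$\frac n{d+2}\le m_{\rm NTK}\le\frac{Cn\log n}d .$$

*Hence the conclusions of Theorem 3.4 hold at the returned width and at all larger widths. In the regime of Theorem 3.5, with fixed $\delta\le\delta_0$, the returned width is $O(m_{\rm card}(\delta)\log n)$.*

**Note: Why the rule works.** The argument does not require the trained kernel to stay near its initial value. Eigenvalue saturation and prediction saturation separately occur at scale $n/d$. In this model, counting parameters gives the same scale.

## 5 Conclusion and Limitations

For regularized two-layer networks on noisy Gaussian data, a sufficient width can be fixed without seeing the labels, even though the features are learned. Under weak weight decay its order is exactly $n/d$.

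The results concern global and near-global minimizers. We do not show that gradient descent finds them. The proof does not cover the unmodified squared training loss, unclipped test error, noiseless labels, exact interpolation or deeper networks. It gives no practical value for $C_\delta$, and we report no experiments.

# Appendix

## A Formal Proofs

Throughout, $d$ is sufficiently large, $\varepsilon\le1$, and data-dependent choices are made measurably. Write $D$ for the sample, $\tilde x=(x,1)$, $\tilde X$ for the matrix with rows $\tilde x_i$, and $s_i=\operatorname{sign}\xi_i$. For $v\in\mathbb R^n$, put $\langle v,f\rangle=\sum_iv_if(x_i)$. The event

$$\mathcal G=\{\|\tilde X\|_{\rm op}\le3\sqrt n,\ \|y^*\|\le2\sqrt n,\ \|\xi\|\le2\sqrt n\}$$

holds w.h.p.

### A.1 Details of Main Tools

**Networks as measures.** Let $\Theta=\{\pm1\}\times S^d$. For $\theta=(\pm,w,b)$, set $\phi_\theta(x)=\pm(w\cdot x+b)_+$. A finitely supported nonnegative measure $\rho$ on $\Theta$, of mass $|\rho|$, defines $f_\rho=\int\phi_\theta\,d\rho$. Balancing the two layers preserves the function, does not increase (1), and turns it into

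$$\mathcal L(\rho)=\sum_i\ell(y_i-f_\rho(x_i))+\alpha|\rho|.$$

Width $m$ means at most $m$ atoms. Minimizers exist by compactness and, for unrestricted width, Carathéodory's theorem. Let $\hat\rho$ be an unrestricted minimizer, and let $\mathcal L_u$ denote the objective with labels $y+u$.

Fix $B=C\sqrt{n/d}$ so large that, on $\mathcal G$, the inequality $\alpha|\rho|\le\mathcal L(0)+(4\sigma\tau+1)n$ implies $|\rho|\le B$.

**Optimality.** First-order optimality gives

$$\langle\lambda,f_\rho\rangle\le\alpha|\rho|\quad\text{for all }\rho,\quad\text{with equality at }\hat\rho.\tag{2}$$

Since $\ell(e)=\max_{|l|\le\tau}(le-l^2/2)$, we also have

$$\ell(e)\ge le-\tfrac12l^2+\tfrac12(\ell'(e)-l)^2\qquad(|l|\le\tau),\tag{3}$$

with equality at $l=\ell'(e)$. Consequently $\Phi=\langle\lambda,y\rangle-\frac12\|\lambda\|^2$, and

$$\mathcal L_u(\rho)\ge\Phi+\langle\lambda,u\rangle+\tfrac12\sum_i\big(\ell'(y_i+u_i-f_\rho(x_i))-\lambda_i\big)^2.\tag{4}$$

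In particular, $\lambda$ is unique. The function $y\mapsto\Phi$ is convex. It lies below the smooth function obtained by fixing $\hat\rho$, so it is differentiable with gradient $\lambda$.

**Size of test predictions.** Let

$$Z=\sup_{|\rho|\le1}\Big(\mathbb E_x|f_\rho(x)|-\frac1n\sum_i|f_\rho(x_i)|\Big).$$

Symmetrization and contraction give $\mathbb EZ\le C\sqrt{d/n}$. Since $Z$ is $n^{-1/2}$-Lipschitz in the inputs, Gaussian concentration gives $\mathbb EZ^2\le Cd/n$ and $Z\le C\sqrt{d/n}$ w.h.p. By Cauchy–Schwarz, any data-dependent $\rho$ satisfies

$$\mathbb E|\rho|^2\le\frac{Cn}d,\quad\mathbb E\sum_i|f_\rho(x_i)|\le Cn\quad\Longrightarrow\quad\mathbb E|f_\rho(x)|\le C'.\tag{5}$$

This applies to $\hat\rho$, because $\Phi\le\tau\|y\|_1$ and $\ell(e)\ge\tau|e|-\tau^2/2$. Likewise, w.h.p., every network with objective at most $\Phi+n$ has $\mathbb E_x|f(x)|\le C$.

**Some residuals are large.** On $\mathcal G$, the map $\theta\mapsto(\phi_\theta(x_i))_i$ is $3\sqrt n$-Lipschitz on each copy of $S^d$. Dudley's inequality therefore gives $\sup_\theta|\langle s,\phi_\theta\rangle|\le C\sqrt{nd}$ w.h.p.

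For a small constant $t>0$, the vector $ts$ then satisfies the inequality in (2). Using (3) with $l=ts_i$, we obtain $\Phi\ge t\langle s,y\rangle-t^2n/2\ge cn$ w.h.p. Since $\Phi\le\|\lambda\|\|y\|$ and $|\lambda_i|\le\tau$, there is $c_1>0$ such that

$$\#\{i:|\lambda_i|\ge c_1\}\ge c_1n\quad\text{w.h.p.}\tag{6}$$

**Resampling.** Let $F\subset[n]$ contain each index independently with probability $\eta$. Obtain $D'$ from $D$ by replacing the samples in $F$ with fresh ones. Primes refer to $D'$.

**Lemma A.1** (Small drift). *For every integer $J\ge1$, some $\eta\in\{2^{-J},\dots,2^{-2J}\}$ satisfies*

$$\mathbb E\big\|\mathbb E[\lambda'\mid D]-\lambda\big\|^2\le C\eta n/J .$$

*Proof.* Let a superscript $-j$ denote deletion of sample $j$, with $\alpha$ unchanged. Applying (4) to the deleted problem at $\hat\rho$ gives

$$\sum_{i\ne j}(\lambda_i-\lambda_i^{-j})^2\le2(\Phi-\Phi^{-j})\le2\ell\big(y_j-\hat f_\infty^{-j}(x_j)\big).$$

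By (5), the right side has bounded mean. So resampling one point changes $\lambda$ by at most $C$ in mean squared norm.

Write $\lambda=\sum_{S\subset[n]}\lambda^S$ for its orthogonal Hoeffding decomposition (O'Donnell, 2014, Chapter 8). Summing the last bound over $j$ gives $\sum_S|S|\,\mathbb E\|\lambda^S\|^2\le Cn$. Moreover, $\mathbb E[\lambda'\mid D]=\sum_S(1-\eta)^{|S|}\lambda^S$. The quantity in the lemma is therefore at most

$$\Delta(\eta)=\sum_S\min(\eta|S|,1)^2\,\mathbb E\|\lambda^S\|^2 .$$

Since $\sum_{j\ge0}2^j\min(2^{-j}k,1)^2\le4k$, we have $\sum_j2^j\Delta(2^{-j})\le Cn$. Take the smallest term with $J\le j\le2J$. ∎

Call $A\subset\Theta$ *$r$-rich* if it contains at least $e^{r^2d}$ points at mutual distance at least $r$.

**Lemma A.2** (Reweighting). *Fix $r\in(0,1)$ and $\eta\in(0,1]$. Put $\beta=r^2/16$ and $\kappa=\beta\sqrt{d/(\eta n)}$. Every fixed finite $r$-rich set supports a probability measure $\nu$ and a nonnegative random measure $\tilde\nu$, the latter depending on $F$ and the fresh samples, with the following properties for some deterministic function $V\ge0$.*

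*(a) $\mathbb E(|\tilde\nu|-1)^2\le n^{-4}$, and $\mathbb E(f_{\tilde\nu}(x)-f_\nu(x))^2\le n^{-4}\|\tilde x\|^2$ for each fixed $x$.*

*(b) For each $i$,*

$$\mathbb E\big[(f_{\tilde\nu}(x_i')-f_\nu(x_i')-\kappa s_i'V(x_i'))^2\mid i\in F\big]\le4(d+1)n^{-4}.$$

*(c) For each fixed $R\ge1$ there is $c(r,R)>0$, independent of $\eta$, such that $\mathbb P_x(V(x)<c(r,R))\le1/R$ for large $d$, uniformly over the set.*

*Proof.* **Finding a cluster.** By pigeonholing, keep at least $e^{r^2d/2}$ of the separated points with a common sign and with biases within $1/d$ of some $b_0\in[-1,1]$. Their weights $w$ are $r/2$-separated.

Put $L=r^2/4$, and let $w_0$ maximize $S(z)=\sum_we^{-Ld\|w-z\|^2}$. Then $w_0$ lies in the convex hull of the weights, so $\|w_0\|\le1$. Also $S(w_0)\ge S(0)\ge e^{r^2d/4}$.

Write $v=w-w_0$, and let $\nu_0$ give each point probability proportional to $e^{-Ld\|v\|^2}$. For every $z$,

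$$\int e^{2Ld\,z\cdot v}d\nu_0=e^{Ld\|z\|^2}\frac{S(w_0+z)}{S(w_0)}\le e^{Ld\|z\|^2}.$$

Hence $\nu_0(|e\cdot v|\ge t)\le2e^{-Ldt^2}$ for every unit vector $e$.

At most one point has $\|v\|<r/4$, and its mass is exponentially small. So some shell $\|v\|\in[r_0,r_0+1/d]$, with $r/4\le r_0\le2$, has mass at least $1/(4d)$. Let $\nu$ be $\nu_0$ conditioned on this shell, and put $\hat v=v/\|v\|$. Then

$$\nu(|e\cdot\hat v|\ge t)\le8d\,e^{-4\beta^2dt^2}.\tag{7}$$

**Reweighting the cluster.** Let $k\in\{16p+8,16p+9\}$, let $g(z)=e^{-z^2}$, and define $h_k(z)=c_ke^{z^2/2}g^{(k)}(z)$. Choose $c_k>0$ so that $|h_k|\le1$. Integration by parts shows that $h_k$ is orthogonal, under the standard Gaussian measure, to all polynomials of degree below $k$. For two directions with $\omega=\hat v_1\cdot\hat v_2$, its Hermite expansion gives

$$|\mathbb E_x\,h_k(\hat v_1\cdot x)h_k(\hat v_2\cdot x)|\le|\omega|^k.$$

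With the convention $\operatorname{sign}0=1$, set

$$V_k(x)=\int\phi_\theta(x)h_k(\hat v\cdot x)\,d\nu,\qquad
\Pi_k(\theta)=\prod_{i\in F}\Big(1+\kappa s_i'\operatorname{sign}(V_k(x_i'))\,h_k(\hat v\cdot x_i')\Big).$$

The factors are nonnegative because $\kappa\to0$. The signs $s_i'$ are symmetric and independent of the inputs, so $\mathbb E\Pi_k(\theta)=1$. Since $n\eta\kappa^2=\beta^2d$,

$$|\operatorname{Cov}(\Pi_k(\theta_1),\Pi_k(\theta_2))|\le e^{\beta^2d|\omega|^k}-1.$$

Integrate against $\nu\otimes\nu$. The region $|\omega|\le d^{-1/4}$ contributes at most $d^{1-k/4}\le d^{-4p-1}$. By (7), its complement contributes at most $Cd\,e^{-3\beta^2\sqrt d}$. Thus every fixed function $\varphi$ satisfies

$$\mathbb E\Big(\int\varphi\,(\Pi_k-1)\,d\nu\Big)^2\le n^{-4}\max\varphi^2.\tag{8}$$

The same holds with any one factor deleted from $\Pi_k$.

Let $\tilde\nu$ be the average of $\Pi_k\nu$ over the two values of $k$, and let $V$ be the average of $|V_k|$. Part (a) follows from (8). For (b), condition on the $i$th fresh sample and absorb its factor into $\varphi(\theta)=\phi_\theta(x_i')$. The resulting function is bounded by $2\|\tilde x_i'\|$ and has $\nu$-mean $f_\nu(x_i')+\kappa s_i'|V_k(x_i')|$.

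**Positivity of the response.** For $z\sim N(0,1)$, put $\psi_k(t)=\mathbb E(t+z)_+h_k(z)$. Two integrations by parts show that this is a positive multiple of $g^{(k-2)}(-t)$. Consecutive Hermite polynomials have no common zero, so neither do our two functions $\psi_k$.

Write $t(x)=w_0\cdot x+b_0$ and

$$\chi_\theta(x)=(t(x)+r_0\hat v\cdot x)_+h_k(\hat v\cdot x)-r_0\psi_k(t(x)/r_0).$$

The quantity $\mathbb E_x\chi_{\theta_1}\chi_{\theta_2}$ is continuous in $b_0$, $r_0$ and the covariance matrix of $(w_0\cdot x,\hat v_1\cdot x,\hat v_2\cdot x)$. These range over a compact set. The quantity vanishes when the matrix is diagonal, and by (7) the off-diagonal entries tend to zero in $\nu\otimes\nu$-probability.

It follows that $\int\chi_\theta\,d\nu\to0$ in $L^2$. Hence $|V_k|-r_0|\psi_k(t(x)/r_0)|\to0$ in $L^2$, uniformly over the set. The variables $t(x)/r_0$ are uniformly tight, which proves (c). ∎

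### A.2 Proof of Theorem 3.3 (Near-Minimizers)

Define the convex set

$$\mathcal C(\varepsilon)=\big\{\rho:\ \mathcal L_u(\rho)\le\Phi+\langle\lambda,u\rangle+\varepsilon n\ \text{ for some }\|u\|\le4\sigma\sqrt n\big\}.$$

By (4), its members are near-minimizers for modified labels, with nearly the same residuals $\lambda$. Its normalized Gaussian width is

$$W(\varepsilon)=\frac1n\mathbb E_\zeta\sup_{\rho\in\mathcal C(\varepsilon)}\langle\zeta,f_\rho\rangle,\qquad\zeta\sim N(0,I_n).$$

Any selection from $\mathcal C(\varepsilon)$ satisfies the hypotheses of (5). On $\mathcal G$, all members have mass at most $B$.

**Lemma A.3** (The compatible networks form a thin set). *For each $\delta>0$ there is $\varepsilon>0$ such that $\mathbb P(W(\varepsilon)>\delta)\le\delta$ for large $d$.*

*Proof.* **Step 1: Large width supplies clusters.** Given $D$, choose a finite subset of $\mathcal C(\varepsilon)$ that attains $W(\varepsilon)$ within $1/d$. Let $\rho_\zeta$ be its maximizing element, and put $\bar\rho=\mathbb E_\zeta\rho_\zeta$. By convexity, $\bar\rho\in\mathcal C(\varepsilon)$. Let $u=u(D)$ be a corresponding label modification.

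Starting from $\bar\rho$, repeat the following while the support is $r$-rich: take the measure $\nu$ of Lemma A.2 and subtract the largest multiple that leaves a nonnegative measure. Each step removes an atom. We end with

$$\bar\rho=\sum_tq_t\nu_t+\rho_0,\qquad Q=\sum_tq_t,$$

where $A_0=\operatorname{supp}\rho_0$ is covered by $e^{r^2d}$ balls of radius $r$, and $\bar\rho(A_0^c)\le Q$.

On $\mathcal G$, Dudley's inequality gives

$$\mathbb E_\zeta\sup_{\Theta}|\langle\zeta,\phi_\theta\rangle|\le C\sqrt{nd},\qquad
\mathbb E_\zeta\sup_{A_0}|\langle\zeta,\phi_\theta\rangle|\le C\sqrt{rnd}.$$

The first supremum has standard deviation at most $3\sqrt n$. Splitting $\rho_\zeta$ between $A_0$ and its complement yields

$$W(\varepsilon)\le C\big(Q\sqrt{d/n}+\sqrt r+d^{-1/2}\big).$$

Fix $r$ with $C\sqrt r\le\delta/4$, and suppose that $\mathbb P(W(\varepsilon)>\delta)>\delta$. Then

$$\mathcal E=\{Q\ge c\delta\sqrt{n/d}\}\quad\text{has probability at least }\delta/2.\tag{9}$$

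**Step 2: An upper bound on their response.** Take $\varepsilon=2^{-2J}$, with $J$ to be chosen, and take $\eta$ from Lemma A.1. Conditionally on $D$, apply Lemma A.2 to every cluster. Put

$$\tilde\rho=\sum_tq_t\tilde\nu_t+\rho_0,\qquad\bar V=\sum_tq_tV_t,\qquad
\Gamma=\kappa\,\mathbb E\sum_{i\in F}\lambda_i's_i'\bar V(x_i').$$

Apply (2) for $D'$ to $\tilde\rho$. Parts (a) and (b) of Lemma A.2, together with (5), give

$$\Gamma\le\mathbb E\Big[\alpha|\bar\rho|-\sum_i\lambda_i'f_{\bar\rho}(x_i)\Big]+C\eta n+o(n).$$

Here $C\eta n$ bounds $\tau\,\mathbb E\sum_{i\in F}(|f_{\bar\rho}(x_i)|+|f_{\bar\rho}(x_i')|)$.

Use (3) with $l=\lambda_i'$, the definition of $\mathcal C(\varepsilon)$, and $\Phi'=\langle\lambda',y'\rangle-\frac12\|\lambda'\|^2$. They show that the bracket is at most

$$\Phi-\Phi'+\langle\lambda-\lambda',u\rangle+\langle\lambda',y'-y\rangle+\varepsilon n.$$

We have $\mathbb E\Phi=\mathbb E\Phi'$ and $\mathbb E\|y'-y\|_1\le C\eta n$. Since $u$ depends only on $D$, Lemma A.1 controls the term involving $u$. As $\varepsilon\le\eta$,

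$$\Gamma\le Cn\big(\eta+\sqrt{\eta/J}\big)+o(n).\tag{10}$$

**Step 3: A lower bound.** For $i\in F$, regard $\lambda_i'$ as a function of $\xi_i'$ alone. It is nondecreasing, by convexity of $\Phi$ in the labels. It vanishes when $y_i'$ equals the leave-one-out prediction $t_i$ at $x_i'$. Therefore, for every $R>0$,

$$G_i:=\mathbb E_{\xi_i'}[\lambda_i's_i']\ge\mathbb P(\xi\ge R)\big(\lambda_i'(R)-\lambda_i'(-R)\big)\ge0.$$

Call $i\in F$ *good* if

$$|\lambda_i'|\ge c_1,\qquad|\xi_i'|\le R,\qquad|t_i-y_i^{*\prime}|\le\sigma R,\qquad\bar V(x_i')\ge\tfrac12c(r,R)Q.$$

Every good index has $G_i\ge c_1\mathbb P(\xi\ge R)$.

The set $F$ is independent of $D'$. By (6), w.h.p. at least $c_1\eta n/2$ of its indices satisfy the first condition. The expected number violating any other condition is at most $C\eta n/R$. This follows from Markov's inequality, (5) and Lemma A.2(c).

Choose $R$ large in terms of $\delta$. By (9), the number of good indices, multiplied by $\mathbf 1_{\mathcal E}$, has mean at least $\delta c_1\eta n/8$. Integrating out each $\xi_i'$ now gives

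$$\Gamma=\kappa\,\mathbb E\sum_{i\in F}G_i\bar V(x_i')\ge c(\delta)\sqrt\eta\,n,$$

where $c(\delta)>0$ is independent of $J$. For large fixed $J$, this contradicts (10). ∎

**Lemma A.4** (Few residuals vanish). *For each $\gamma\in(0,1)$ there is $\iota>0$ such that $\mathbb P(|\lambda_1|\le\iota)\le3\gamma$ for large $d$.*

*Proof.* Let $\delta\le\gamma$ be small, take $\varepsilon$ from Lemma A.3, and choose $0<\iota<\min\{\tau,\delta,\varepsilon/(8\sigma)\}$.

Fix $I\subset[n]$ of size $k=\lceil\gamma n\rceil$, and condition on everything except $\xi_I$. Let $Y\subset\mathbb R^I$ consist of those values of $\xi_I$ for which

$$\|\xi\|\le2\sqrt n,\qquad W(\varepsilon)\le\delta,\qquad\max_{i\in I}|\lambda_i|\le\iota.$$

If $Y$ is nonempty, fix one element, with labels $y$ and residuals $\lambda$. Any other element has labels $y+u$, where $u$ is supported on $I$ and $\|u\|\le4\sigma\sqrt n$. Denote its residuals by $\lambda^u$. Convexity gives

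$$\Phi(y+u)\le\Phi(y)+\langle\lambda^u,u\rangle\le\Phi(y)+\langle\lambda,u\rangle+8\sigma\iota n.$$

Its minimizer therefore belongs to the set $\mathcal C(\varepsilon)$ of the fixed element. That minimizer also fits $y+u$ within $\iota$ on $I$. Consequently, $Y$ has Gaussian width at most $(\delta+\iota)n/\sigma$.

By Urysohn's inequality, a bounded subset of $\mathbb R^k$ with Gaussian width $w$ has volume at most $(Cw/k)^k$. So $Y$ has Gaussian measure at most $(C\delta/\gamma)^k\le4^{-n}$, once $\delta$ is small enough.

A union bound over $I$ gives

$$\mathbb P\big(\#\{i:|\lambda_i|\le\iota\}\ge\gamma n\big)\le2^{-n}+\delta+o(1).$$

Exchangeability finishes the proof. ∎

**Lemma A.5** (From training to test inputs). *For each $\delta>0$ there is $\varepsilon>0$ such that the following holds for large $d$. Let $\mathcal A$ be any finite deterministic family of networks of mass at most $B$, with minimum objective $\Phi_{\mathcal A}$ and minimizer $\hat f_{\mathcal A}$. If $\mathbb E\Phi_{\mathcal A}\le\mathbb E\Phi+\varepsilon n$, then $\mathbb E\operatorname{dist}(\hat f_{\mathcal A},\hat f_\infty)\le5\delta$.*

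*Proof.* Break ties by a fixed ordering of $\mathcal A$. Draw one more sample $(x,y)$, and put $t_0=\hat f_\infty(x)$ and $t_1=\hat f_{\mathcal A}(x)$. By (5), both have bounded first moments.

For the enlarged sample, with the same $\alpha$, the expected gap between the two optima is thus at most $\varepsilon n+C$. By (4) and exchangeability, the two clipped residuals at the added point satisfy

$$\mathbb E|\lambda_{n+1}-\lambda_{n+1}^{\mathcal A}|\le2\sqrt\varepsilon.\tag{11}$$

Let $H_0(t)$ and $H_1(t)$ be the increases in $\Phi$ and $\Phi_{\mathcal A}$ caused by adding $(x,t)$. Both are nonnegative and Lipschitz, and $H_0(t_0)=H_1(t_1)=0$. The function $H_0$ is convex. Almost everywhere, their derivatives are the respective clipped residuals at the added point.

Consider the event $\mathcal E_R=\{|t_0|,|t_1|,|y^*|\le R\}$, whose complement has probability at most $C/R$. On it,

$$H_0(t_1)\le\big(H_0(t_1)-H_0(t_0)\big)-\big(H_1(t_1)-H_1(t_0)\big)\le U:=\int_{-R}^R|H_0'-H_1'|\,dt.$$

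On the same event, the density of $y$ given $(D,x,y^*)$ is at least some $\vartheta(R)>0$ throughout $[-R,R]$. So (11) gives $\mathbb E[U\mathbf 1_{\mathcal E_R}]\le2\sqrt\varepsilon/\vartheta$.

Suppose that $\mathcal E_R$ holds, $|t_1-t_0|\ge2\delta$ and $U\le\iota\delta$. Convexity then forces $|H_0'|\le\iota$ on the interval of length $\delta$ that starts at $t_0$ and points toward $t_1$. The label $y$ falls in this interval with conditional probability at least $\vartheta\delta$. Hence

$$\mathbb P(|t_1-t_0|\ge2\delta)\le\frac CR+\frac{\mathbb P(|\lambda_{n+1}|\le\iota)}{\vartheta\delta}+\frac{2\sqrt\varepsilon}{\vartheta\iota\delta}.$$

Choose $R$, then $\iota$ using Lemma A.4 for $n+1$ samples, and finally $\varepsilon$, so that each term is at most $\delta$. ∎

**Uniformity over near-minimizers.** Fix $\delta'>0$ and a 1-Lipschitz function $\psi:\mathbb R\to[-1,1]$. Let $M$ be a median of $\mathbb E_x\psi(\hat f_\infty(x))$, and consider the deterministic family

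$$\mathcal A=\{\rho:|\rho|\le B,\ \mathbb E_x\psi(f_\rho(x))\ge M+\delta'\}.$$

Assume it is nonempty. Any selection from it has expected distance at least $\delta'/4$ from $\hat f_\infty$. Apply Lemma A.5 to finite subfamilies that increase to a dense subset. We obtain $\mathbb E\Phi_{\mathcal A}\ge\mathbb E\Phi+\varepsilon'n$, where $\varepsilon'=\varepsilon'(\delta')>0$.

For each finite subfamily, and for the unrestricted problem, deleting a sample lowers the optimum by at most its leave-one-out loss. Since $\mathbb E_xf_\rho(x)^2\le|\rho|^2$, this loss has second moment at most $Cn/d$. The Efron–Stein inequality, followed by a limit over subfamilies, gives

$$\operatorname{Var}\Phi+\operatorname{Var}\Phi_{\mathcal A}\le Cn^2/d.$$

So w.h.p. no network with objective at most $\Phi+\varepsilon'n/2$ lies in $\mathcal A$. Repeating the argument for $-\psi$ shows that, w.h.p., all these networks satisfy

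$$|\mathbb E_x\psi(f(x))-M|\le\delta'.\tag{12}$$

This holds simultaneously for any fixed finite collection of functions $\psi$. If $f$ and $g$ are near-minimizers, then so is $(f+g)/2$. Thus (12) applies to all three.

We claim that a suitable finite collection and a small $\delta'$ force $\operatorname{dist}(f,g)\le\delta$. Recall that $\mathbb E_x|f|,\mathbb E_x|g|\le C$. If the claim failed, we could exhaust a countable determining family of functions $\psi$ and let $\delta'\to0$. Tightness would produce integrable random variables $U_1,U_2$ such that $U_1$, $U_2$ and $(U_1+U_2)/2$ have the same law, while $\mathbb E\min(|U_1-U_2|,1)\ge\delta$. Strict convexity of $\sqrt{1+t^2}$ makes this impossible. This proves Theorem 3.3. ∎

### A.3 Proof of Theorem 3.4 (Sufficient Width)

If $\hat\rho\ne0$, sample $m$ atoms independently from $\hat\rho/|\hat\rho|$ and give each mass $|\hat\rho|/m$. The total mass is unchanged and the predictions are unbiased. Since $\ell'$ is 1-Lipschitz, on $\mathcal G$ we obtain

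$$\min_{\text{width }m}\mathcal L\le\Phi+\frac{|\hat\rho|^2\|\tilde X\|_{\rm op}^2}{2m}\le\Phi+C\frac n{md}\,n.\tag{13}$$

The bound is trivial if $\hat\rho=0$. Theorem 3.3 now gives the claim about predictions, simultaneously for all $m\ge C_\delta n/d$. Cauchy–Schwarz gives $|E_g(f)-E_g(g)|\le C\sqrt{\operatorname{dist}(f,g)}$, so enlarging $C_\delta$ gives the claim about test error. ∎

### A.4 Proof of Theorem 3.5 (Necessary Width)

We first combine chaining with Maurey's sampling argument.

**Lemma A.6** (Covering). *Fix $K>0$ and an integer $J\ge1$. Let $m=\lceil Kn/d\rceil$ and $\varsigma=B2^{-J}/\sqrt m$. There is a deterministic family $\mathcal N$ with $\log|\mathcal N|\le CJmd$ such that, on $\mathcal G$, every width-$m$ network $g$ of mass at most $2B$ has some $\tilde g\in\mathcal N$ with*

$$\frac1n\sum_i(g-\tilde g)(x_i)^2\le C\varsigma^2,\qquad\mathbb E_xe^{|g(x)-\tilde g(x)|/(C\varsigma)}\le C.$$

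*Proof.* Write $g=\sum_{j\le m}q_j\phi_{\theta_j}$, and round the masses down to multiples of $n^{-3}$. The resulting error is negligible. Let $\pi_l$ map $\Theta$ to a $2^{-l}$-net of size at most $e^{Cld}$, preserving the sign. Then

$$g=\sum_jq_j\phi_{\pi_J\theta_j}+\sum_j\sum_{l>J}q_j\big(\phi_{\pi_l\theta_j}-\phi_{\pi_{l-1}\theta_j}\big).$$

Keep the first sum. Replace the second by the average of $m$ independent terms. Each term equals $2B\,2^{l-J}(\phi_{\pi_l\theta_j}-\phi_{\pi_{l-1}\theta_j})$ with probability $q_j2^{J-l}/(2B)$, and equals zero with the remaining probability.

This estimate is unbiased. Each term is bounded in absolute value by $6B2^{-J}|e\cdot\tilde x|$ for some unit vector $e$. Hence the empirical squared error has mean at most $C\varsigma^2$. By symmetrization and Khintchine's inequality, the error has $L^q$ norm at most $Cq\varsigma$ for all $q\ge2$, jointly over the sampling and $x$. This gives the exponential moment in expectation.

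The sampled levels $l$ have expected sum at most $m(J+2)$. By Markov's inequality, one realization satisfies both error bounds and has level sum at most $4m(J+2)$. There are at most $e^{CJmd}$ functions of this form. ∎

**Narrow networks do not fit the noise.** Let $m_1=\lceil cn/d\rceil$, and apply Lemma A.6 with $J=\lceil\log_2(1/c)\rceil$. Then $\varsigma\le C\sqrt c$ and $\log|\mathcal N|\le Cc\log(1/c)\,n$.

Consider any fixed bounded function of the sample and the prediction that is Lipschitz in the prediction. By Hoeffding's inequality and the cover, its empirical and population means differ by $O(\sqrt{c\log(1/c)})$. This holds w.h.p., uniformly over width-$m_1$ networks of mass at most $B$.

Put $h(t)=\mathbb E[\ell'(t+\sigma\xi)\operatorname{sign}\xi]$. This function is positive, bounded and Lipschitz. On $\mathcal G$, any network with objective at most $\mathcal L(0)$ satisfies $\frac1n\sum_i|y_i^*-f(x_i)|\le C(\sigma,\tau)$. It therefore satisfies $\frac1n\sum_ih(y_i^*-f(x_i))\ge4c_0$, for some $c_0=c_0(\sigma,\tau)>0$.

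Apply the uniform estimate to the mean-zero function $\ell'(y-f(x))\operatorname{sign}\xi-h(y^*-f(x))$. For small $c$, we obtain w.h.p.

$$\frac1n\sum_is_i\ell'(y_i-f(x_i))\ge3c_0\quad\text{for }f=\hat f_{m_1}\text{ and for }f=0.\tag{14}$$

**Wider networks do fit it.** The uniform measure $\nu$ on $\{(+,w,0):\|w\|=1\}$ satisfies (7) with $w_0=0$, $b_0=0$, $r_0=1$ and $r=1/2$. The rest of the proof of Lemma A.2 applies to it, and $V$ converges in $L^2$ to a positive constant depending only on $p$.

Take $\eta=1$, with $D$ as the fresh sample. Inequality (2) extends to arbitrary finite measures by integration. Applying it to $\tilde\nu$ and to the sign reversal of $\nu$ gives $\langle\lambda,f_{\tilde\nu}-f_\nu\rangle\le\alpha(|\tilde\nu|+1)$. By Lemma A.2(a) and (b), w.h.p.,

$$\frac1n\langle\lambda,s\rangle\le C(p)\frac{\alpha}{\sqrt{nd}}+o(1).$$

Choose $\alpha_1$ with $C(p)\alpha_1<c_0$. By (4) and (13), a width $m_2=\lceil Cn/d\rceil\ge m_1$ then satisfies, w.h.p.,

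$$\frac1n\sum_is_i\ell'(y_i-\hat f_{m_2}(x_i))\le2c_0.\tag{15}$$

**The difference reaches test inputs.** Let $g=\hat f_{m_2}-f$, with $f$ as in (14). Comparing (14) and (15) gives $\frac1n\sum_i\min(|g(x_i)|,2\tau)\ge c_0$. So, for a constant $\gamma\in(0,1)$, at least $2\gamma n$ indices have $|g(x_i)|\ge3\gamma$.

The network $g$ has at most $2m_2$ neurons and mass at most $2B$. Apply Lemma A.6 with a large $J$. At least $\gamma n$ indices then have $|\tilde g(x_i)|\ge2\gamma$. If $\operatorname{dist}(g,0)\le\delta_1$, we also have

$$\mathbb P_x(|\tilde g(x)|\ge2\gamma)\le\delta_1/\gamma+Ce^{-\gamma2^J/C}.$$

The probability that some member of $\mathcal N$ has both properties is at most

$$e^{CJn}\,2^n\big(\delta_1/\gamma+Ce^{-\gamma2^J/C}\big)^{\gamma n}.$$

This tends to zero if we choose $J$ large and then $\delta_1$ small. Neither choice depends on the constant $c$ in $m_1$. Therefore, w.h.p.,

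$$\operatorname{dist}(\hat f_{m_2},\hat f_{m_1})>\delta_1,\qquad\operatorname{dist}(\hat f_{m_2},0)>\delta_1.\tag{16}$$

The triangle inequality gives $m_{\rm card}(\delta_1/2)>m_1$.

**Test error for pure noise.** Suppose that $y^*=0$. By (16), $E_g(\hat f_{m_2})\ge\sigma^2+\delta_1^2$.

Let $\chi_R(t)=\mathbb E\min\{\ell(\sigma\xi-t),R\}$. This function is even and nondecreasing in $|t|$. As $R\to\infty$, it increases to a function $\chi_\infty$ with a strict minimum at zero.

The training loss of $\hat f_{m_1}$ is at most that of the zero network. The uniform estimate for narrow networks therefore gives, w.h.p., for each $t>0$,

$$\mathbb P_x(|\hat f_{m_1}(x)|\ge t)\,\big(\chi_R(t)-\chi_R(0)\big)\le\chi_\infty(0)-\chi_R(0)+C_R\sqrt{c\log(1/c)}.$$

Choose $t$ small, then $R$ large, and then $c$ small. This yields $E_g(\hat f_{m_1})\le\sigma^2+\delta_1^2/2$. Taking $\delta_0=\delta_1^2/2$ proves both assertions. ∎

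### A.5 Proof of Corollary 4.1

We use the standard concentration argument for the NTK (compare Oymak & Soltanolkotabi, 2020). Let $\omega_{ij}$ be the cosine of the angle between $x_i$ and $x_j$. The derivatives with respect to the hidden weights give

$$K_\infty\succeq\Big[\|x_i\|\|x_j\|\,\omega_{ij}\Big(\frac14+\frac{\arcsin\omega_{ij}}{2\pi}\Big)\Big]_{ij}\succeq c\,\big[\|x_i\|\|x_j\|\,\omega_{ij}^{4p}\big]_{ij}.$$

The second inequality follows from the power series of $\arcsin$ and the Schur product theorem. With high probability, $\|x_i\|^2\ge d/2$ for all $i$, and $|\omega_{ij}|\le d^{-1/3}$ for all $i\ne j$. The matrix $[\omega_{ij}^{4p}]$ is then $I+o(1)$ in operator norm, so $\mu_{\min}(K_\infty)\ge cd$.

On $\mathcal G$, the matrix $K_m$ is an average of $m$ independent positive semidefinite matrices of norm at most $18n$. The matrix Chernoff inequality (Tropp, 2012) gives

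$$\mathbb P\big(\mu_{\min}(K_m)<\tfrac12\mu_{\min}(K_\infty)\mid\tilde X\big)\le ne^{-cmd/n}.$$

This proves the upper bound on $m_{\rm NTK}$. The lower bound follows from $\operatorname{rank}K_m\le m(d+2)$. Theorems 3.4 and 3.5 give the remaining claims. ∎
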